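\documentclass{siamart220329}
\usepackage{amssymb,amsmath,algorithm,algorithmic}
\newsiamremark{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tr}{\operatorname{tr}}

\title{Asymptotically sharp condition numbers for randomized Cholesky-QR with a shuffled trigonometric transform}
\author{Claude}
\date{Autonomous unpublished manuscript}
\headers{Shuffled Randomized Preconditioned Cholesky-QR}{}

\begin{document}
\maketitle

\begin{abstract}
We analyze the preconditioner obtained from a real $m\times n$ matrix of rank~$n$ by shuffling the rows, changing their signs at random, applying one cosine, Hartley or Hadamard transform, and sampling $c$ rows without replacement.
We prove that, as $n\to\infty$, this sketch has the same extreme singular values on the column space as a Haar distributed sketch, uniformly over all input matrices and all $n\leq c<m$.
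Hence every fixed oversampling ratio $c/n>1$ gives a bounded condition number with high probability.
For $c=3n$ the preconditioned matrix has, in exact arithmetic, condition number at most $2+\sqrt{3}+o(1)$, whereas without the shuffle the sketch can be rank deficient.
For every $n$ and every fixed failure probability, $O(n/\epsilon^2)$ rows give a subspace embedding with distortion~$\epsilon$.
These results follow from a sampling theorem for orthonormal bases whose rows have nearly equal norms and nearly minimal inner products.
\end{abstract}

\section{Introduction}
Let $A\in\R^{m\times n}$ have rank $n<m$. The randomized preconditioned Cholesky-QR algorithm of Garrison and Ipsen \cite{GI} multiplies $A$ by random signs and a discrete cosine transform, samples $c$ rows, and computes their triangular factor~$R_s$. It then applies Cholesky-QR to $A_1=AR_s^{-1}$. The cost of the preconditioner grows with~$c$, and the error bounds grow with the condition number $\kappa(A_1)$. The least squares solvers in \cite{AMT,RT} face the same trade-off.

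The bound on $\kappa(A_1)$ in \cite[Theorem 4.2]{GI} needs more than $n\ln n$ rows, yet the experiments there succeed with $c=3n$. A finer analysis alone cannot close this gap, because the sketch is rank deficient for some inputs (Remark~\ref{r_fail}). We show that the gap closes if the rows of $A$ are first put in random order and the sample contains no repetitions, and we determine the limiting value of $\kappa(A_1)$.

\subsection{Contributions}
The transform can be any real orthogonal matrix with entries of size $O(m^{-1/2})$. The statements concern exact arithmetic and sampling without replacement.
\begin{enumerate}
\item As $n\to\infty$, the extreme singular values of the sketched orthonormal basis agree to leading order with those for a Haar distributed transform. This holds with high probability, uniformly in $A$ and in $n\leq c<m$. The number $m$ can be proportional to $n$, or arbitrarily larger (Theorem~\ref{t_main}).
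\item If $c\geq\beta n$ for a fixed $\beta>1$, and $c+n\leq m$, then with high probability
\begin{align*}
\kappa(A_1)=\frac{1+\rho}{1-\rho}+o(1),\qquad
\rho^2=\frac{n(m-c)}{c(m-n)}\leq\frac{n}{c}.
\end{align*}
For large $n$, therefore, $3n$ rows give $\kappa(A_1)^2\leq 14$ (Corollary~\ref{c_kappa}).
\item For all $n\geq1$ and a fixed failure probability, a single shuffled transform is a subspace embedding with $O(n/\epsilon^2)$ rows (Corollary~\ref{c_ose}).
\item For the cosine, Hartley and Hadamard transforms, items 1--3 remain true if a second round of signs and transform replaces the shuffle.
\item If $c/n$ is also bounded, then no input-independent sketch with $c$ rows gives the preconditioner $R_s$ a smaller limiting worst-case condition number (Proposition~\ref{p_opt}).
\item The underlying sampling theorem needs only a bound on the entries of one orthogonal projector, and applies to deterministic matrices as well (Theorem~\ref{t_fixed}).
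\end{enumerate}
We give no explicit value for the threshold on $n$, and report no experiments.

\subsection{Existing work}
Earlier results either bound all singular values up to constant or logarithmic factors, or describe their limiting distribution.

\paragraph{Subspace embeddings}
One round of signs and a Hadamard transform embeds an $n$-dimensional subspace with $O((n+\ln m)\ln n)$ uniformly sampled rows, and the factor $\ln n$ is necessary \cite{Tropp}. Bounds in terms of coherence alone \cite{IW} contain the same factor. The transform with an additional random permutation is the one described in \cite[section 9.3]{MT}. We know of no earlier embedding bound for it that is free of logarithms.

A Hadamard transform followed by a random sparse matrix needs only $O(n)$ rows \cite{CDDR}. Problem~5.6 in \cite{Simons} asks whether two rounds of signs and Hadamard transforms need only $O(n/\epsilon^2)$ rows, and Yang \cite{Yang} proves that they do. This is the result closest to ours. We need only one transform, allow it to be arbitrary apart from the size of its entries, and obtain the exact constants. The constants are what decide whether a particular amount such as $c=3n$ is enough.

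Random submatrices of bounded unitary matrices, for a fixed fraction $c/m$, are studied in \cite{Chen}, and randomly permuted transforms for dimension reduction in~\cite{Chiclana}.

\paragraph{Limiting distributions}
The limiting singular value distribution of a block of a Haar matrix is due to Wachter \cite{Wachter}; for the extreme values see \cite{Collins}. The same distribution arises for random Fourier submatrices \cite{Farrell} and for transforms with signed permutations \cite{AF}. It is the basis for the analyses of sketched least squares in \cite{DL,LP}. Its occurrence for random subsets of deterministic frames is observed in \cite{HZG} and studied in \cite{Kunisky,MMP}. A limiting distribution says nothing about $o(n)$ of the singular values, so it implies neither full rank nor a bound on the condition number.

\paragraph{Techniques}
The universality theorem in \cite{BvH} requires summands that are small by a power of $\ln n$. For $c=O(n)$ a sampled row is not small, and we argue directly. We use Chebyshev recurrences for centered products, as in \cite{FS}, and a Stein-type trace identity with an exponential test function, as in \cite{Mackey}. The idea of absorbing a small error term into a trace of logarithmic order comes from \cite{BBvH}. Here the error is small because eigenvectors outside the limiting spectrum are almost orthogonal to each row.

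\subsection{Overview}
We first determine the largest singular value when rows are selected independently (Section~\ref{s_bern}). From this we derive both extreme singular values for a sample of fixed size (Section~\ref{s_fixed}), and apply the result to the shuffled preconditioner (Section~\ref{s_shuffle}).

\subsection{Notation}
Singular values $\sigma_j(\cdot)$ and eigenvalues $\lambda_j(\cdot)$ are in decreasing order, and $\kappa=\sigma_1/\sigma_n$. For a random variable, $\|Z\|_{L^q}=(\E|Z|^q)^{1/q}$. Throughout, $\gamma\equiv n/m<1$. For $0\leq p\leq 1$ define
\begin{align*}
\lambda_{\pm}(p)&\equiv\left(\sqrt{p(1-\gamma)}\pm\sqrt{\gamma(1-p)}\right)^2,\\
\Lambda_+(p)&\equiv\lambda_+(\min\{p,1-\gamma\}),\qquad
\Lambda_-(p)\equiv\lambda_-(\max\{p,\gamma\}).
\end{align*}
The numbers $\Lambda_\pm(p)$ are the extreme points of Wachter's distribution. If $p=\sin^2x$ and $\gamma=\sin^2y$, then $\lambda_\pm(p)=\sin^2(x\pm y)$. Hence $\Lambda_+$ is nondecreasing from $\gamma$ to~1, we have $\Lambda_-(p)=1-\Lambda_+(1-p)$, and
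\begin{align}\label{e_mp}
(\sqrt p-\sqrt\gamma)^2\leq\Lambda_-(p)\leq\Lambda_+(p)\leq(\sqrt p+\sqrt\gamma)^2,\qquad p\geq\gamma.
\end{align}

\section{Independent row sampling}\label{s_bern}
We introduce the class of matrices in Section~\ref{s_bal}, state the sampling result in Section~\ref{s_largest}, and prove it in Section~\ref{s_proof1}.

\subsection{Balanced matrices}\label{s_bal}
Coherence restricts only the diagonal of the projector onto the column space. We restrict the off-diagonal entries too.

\begin{definition}\label{d_bal}
Let $U\in\R^{m\times n}$ be a fixed or random matrix with $U^TU=I_n$ and rows $u_1^T,\ldots,u_m^T$. We call $U$ \emph{$K$-balanced} if
\begin{align*}
\left\|(UU^T-\gamma I_m)_{ij}\right\|_{L^q}\leq Kq\,\frac{\sqrt n}{m}
\qquad\text{for all } 1\leq i,j\leq m \text{ and } q\geq2.
\end{align*}
\end{definition}

Since $\|UU^T-\gamma I_m\|_F^2=n(1-\gamma)$, the order $\sqrt n/m$ is the smallest possible for $m\geq 2n$. Every equiangular tight frame is 1-balanced. For random $U$, the condition concerns one entry at a time, so it involves no factor $\ln m$.

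\subsection{The largest singular value}\label{s_largest}
Let $\chi_1,\ldots,\chi_m$ be independent of each other and of $U$, with $\chi_i=1$ with probability~$p$, and $\chi_i=0$ otherwise. The Gram matrix of the selected rows is
\begin{align*}
M\equiv\sum_{i=1}^m\chi_i\,u_iu_i^T.
\end{align*}

\begin{theorem}\label{t_bern}
For all $0<\epsilon,\theta<1$ and $d>0$ there is an $n_0$ with the following property. If $m>n\geq n_0$, if $U$ is $K$-balanced with $K\leq\exp(\sqrt{\ln n})$, and if $\theta\gamma\leq p\leq1-\gamma$, then with probability at least $1-n^{-d}$
\begin{align*}
|\lambda_1(M)-\lambda_+(p)|\leq 3\epsilon\sqrt{p(1-p)\gamma(1-\gamma)}.
\end{align*}
\end{theorem}

\begin{proof}
The proof occupies Section~\ref{s_proof1}.
\end{proof}

\subsection{Proof of Theorem~\ref{t_bern}}\label{s_proof1}
The letter $C$ denotes constants that depend only on $\theta$, and $n$ is large in terms of $\epsilon,\theta,d$. Set
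\begin{align*}
\omega\equiv\sqrt{p(1-p)},\qquad \tau\equiv\sqrt{\gamma(1-\gamma)},\qquad r\equiv\omega\tau,\qquad
Y\equiv\frac{M-(p+\gamma-2p\gamma)I}{r}.
\end{align*}
We must show that $|\lambda_1(Y)-2|\leq3\epsilon$. We also need the numbers
\begin{align*}
\alpha_0\equiv-\sqrt{\frac{\gamma(1-p)}{p(1-\gamma)}},\qquad
\alpha_1\equiv\sqrt{\frac{\gamma p}{(1-\gamma)(1-p)}},\qquad
\alpha\equiv-\alpha_0-\alpha_1=\frac{\gamma(1-2p)}{r}.
\end{align*}
Then $M-pI=r(Y+\alpha I)$. The assumptions on $p$ imply
\begin{align}\label{e_range}
1-\gamma\geq\theta/2,\qquad \omega^2\geq\theta\gamma/2,\qquad -C\leq\alpha_0<0<\alpha_1\leq1.
\end{align}
In particular, $m\omega^2\geq1$. Let $P\equiv UU^T$ and $\Delta\equiv\operatorname{diag}(\chi_i)$, and define
\begin{align*}
B\equiv\frac{P-\gamma I}{\tau},\qquad
\Xi\equiv\frac{\Delta-pI}{\omega}=\operatorname{diag}(\xi_i),\qquad
W_l\equiv B(\Xi B)^l,\quad l\geq0.
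\end{align*}
The $\xi_i$ have mean 0 and variance 1, and $|\xi_i|\leq1/\omega$. A superscript $k,b$ indicates that $\chi_k$ has been set to the value $b\in\{0,1\}$.

There are seven steps. Steps 1--4 determine the spectral measure of $Y$ in the direction of a single row, and steps 5--7 deduce the location of $\lambda_1(Y)$.

\begin{enumerate}
\item Bound the entries of $W_l$.
We claim that for $q\geq2(l+1)$ and all $i,j,k,b$,
\begin{align}\label{e_entries}
\left\|W_l^{k,b}(i,j)\right\|_{L^{q/(l+1)}}\leq\frac{(CKq^3)^{l+1}}{\sqrt m}.
\end{align}
Fix $q$. Let $N_l$ be the maximum of $\sqrt m\,\|W_l(i,j)\|_{L^{q/(l+1)}}$ over $i,j$. Let $\overline N_l$ be the corresponding maximum over the entries of $W_l$ and of all $W_l^{k,b}$. Put
\begin{align*}
V_l\equiv\sum_{a+a'=l}\overline N_a\overline N_{a'},\qquad V_{-1}\equiv0.
\end{align*}
Definition~\ref{d_bal} and (\ref{e_range}) give $\overline N_0=N_0\leq CKq$. Now let $l\geq1$.

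If two diagonal matrices $\Xi'$ and $\Xi''$ differ only in position $k$, then the associated products telescope,
\begin{align}\label{e_tele}
W_l'(i,j)-W_l''(i,j)=(\xi_k'-\xi_k'')\sum_{a+a'=l-1}W_a'(i,k)\,W_{a'}''(k,j).
\end{align}
Because $(a+1)+(a'+1)=l+1$, H\"older's inequality applies to each summand with the exponents above. With $|\xi_k'-\xi_k''|\leq1/\omega\leq\sqrt m$ this gives
\begin{align}\label{e_frozen}
\overline N_l\leq N_l+V_{l-1}.
\end{align}

For a function $Z$ of $U$ and the $\chi_i$, put $\partial_kZ\equiv\omega(Z^{k,1}-Z^{k,0})$. Then $Z$ equals its average over $\chi_k$ plus $\xi_k\,\partial_kZ$. From (\ref{e_tele}) follows
\begin{align}\label{e_deriv}
\|\partial_kW_l(i,j)\|_{L^{q/(l+1)}}\leq V_{l-1}/m.
\end{align}
Let $Z\equiv W_l(i,j)=\sum_kB_{ik}\,\xi_k\,W_{l-1}(k,j)$ and $s\equiv q/(l+1)\geq2$. Then
\begin{align*}
\E[Z\mid U]=\sum_{k=1}^mB_{ik}\,\E[\partial_kW_{l-1}(k,j)\mid U].
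\end{align*}
By H\"older's inequality and (\ref{e_deriv}) for $l-1$, the $L^s$ norm of this conditional mean is at most $N_0V_{l-2}/\sqrt m$.

The difference $Z-\E[Z\mid U]$ is the sum of the martingale differences $\xi_kZ_k$, where $Z_k\equiv\E[\partial_kZ\mid U,\chi_1,\ldots,\chi_{k-1}]$. The Burkholder--Rosenthal inequality, whose constant grows at most linearly in $s$ \cite{Hitczenko}, states that
\begin{align*}
\Big\|\sum_k\xi_kZ_k\Big\|_{L^s}\leq Cs\left(\Big\|\sum_kZ_k^2\Big\|_{L^{s/2}}^{1/2}
+\Big(\sum_k\E|\xi_kZ_k|^s\Big)^{1/s}\right).
\end{align*}
Here $\|Z_k\|_{L^s}\leq V_{l-1}/m$, the variable $\xi_k$ is independent of $Z_k$, and
\begin{align*}
(m\,\E|\xi_k|^s)^{1/s}\leq(m\omega^{2-s})^{1/s}=\sqrt m\,(m\omega^2)^{1/s-1/2}\leq\sqrt m.
\end{align*}
So each of the two terms in parentheses is at most $V_{l-1}/\sqrt m$. Together with (\ref{e_frozen}) we obtain
\begin{align*}
\overline N_l\leq Cq\,V_{l-1}+N_0V_{l-2}.
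\end{align*}
Both sums $V_{l-1}$ and $V_{l-2}$ have at most $q$ terms. Induction therefore yields $\overline N_l\leq N_0^{l+1}\left((C+1)q^2\right)^l$, which proves (\ref{e_entries}).

\item Relate the $W_l$ to polynomials in $Y$.
Define
\begin{align*}
\phi_0(y)\equiv1,\qquad \phi_1(y)\equiv(1-\gamma)(y+\alpha),\qquad \phi_{l+1}(y)\equiv y\phi_l(y)-\phi_{l-1}(y).
\end{align*}
Since $P$ and $\Delta$ are projectors, $X\equiv\Xi B$ has the inverse
\begin{align*}
X^{-1}=\frac1r\left(P-(1-\gamma)I\right)\left(\Delta-(1-p)I\right).
\end{align*}
With $PU=U$ and $P\Delta U=UM$ we find
\begin{align*}
rXU&=(1-\gamma)(\Delta U-pU),\\
rX^{-1}U&=UM-(1-\gamma)\Delta U-\gamma(1-p)U.
\end{align*}
Hence $U^TXU=\phi_1(Y)$ and $(X+X^{-1})U=UY$. Multiplying the second identity by $U^TX^l$ shows that $U^TX^lU=\phi_l(Y)$ for all $l\geq0$. Thus $u_i^T\phi_l(Y)u_i=(PX^lP)_{ii}$.

For $l\geq1$, the identities $BP=(\tau/\gamma)P$ and $P=\gamma I+\tau B$ give
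\begin{align*}
\frac1\gamma PX^lP=\tau\left(I+\frac\tau\gamma B\right)X^{l-1}\Xi\left(I+\frac\tau\gamma B\right).
\end{align*}
The diagonal entries are
\begin{align}\label{e_diag}
\frac{u_i^T\phi_l(Y)u_i}{\gamma}=\frac{\tau^3}{\gamma^2}W_l(i,i)+\frac{2\tau^2}{\gamma}\xi_iW_{l-1}(i,i)+
\begin{cases}\tau\xi_i,&l=1,\\ \tau\xi_i^2\,W_{l-2}(i,i),&l\geq2.\end{cases}
\end{align}
For $l=0$ the left side equals $1+(\tau/\gamma)W_0(i,i)$. By (\ref{e_range}), every coefficient that multiplies an entry of some $W_a$ is at most $C/\sqrt\gamma$ in magnitude.

\item Identify the limiting measures.
Let $\mu_i^b$ be the spectral measure defined by
\begin{align*}
\int g\,d\mu_i^b=\frac1\gamma\,u_i^Tg(Y^{i,b})\,u_i.
\end{align*}
Let $\nu_b$ be the spectral measure, at the first coordinate vector, of the semi-infinite Jacobi matrix with diagonal $(\alpha_b,0,0,\ldots)$ and off-diagonal entries~1. For $x=w+1/w>2$ with $0<w<1$, its continued fraction gives
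\begin{align}\label{e_stieltjes}
s_b(x)\equiv\int\frac{d\nu_b(y)}{x-y}=\frac{1}{x-\alpha_b-w}=\frac{w}{1-\alpha_bw}.
\end{align}
By Stieltjes inversion, $\nu_b$ has on $(-2,2)$ the density
\begin{align}\label{e_density}
\frac{\sqrt{4-y^2}}{2\pi\,v_b(y)},\qquad v_b(y)\equiv1-\alpha_by+\alpha_b^2.
\end{align}
Its only other mass is an atom at $\alpha_b+1/\alpha_b$ if $|\alpha_b|>1$. By (\ref{e_range}), both $\nu_0$ and $\nu_1$ are supported in $[-C,2]$.

Since $\alpha_0\alpha_1=-\gamma/(1-\gamma)$, the recurrence for $\phi_l$ implies, for small $w$,
\begin{align*}
\sum_{l\geq0}\phi_l(y)w^l=\gamma+(1-\gamma)\frac{(1-\alpha_0w)(1-\alpha_1w)}{1-yw+w^2}.
\end{align*}
By (\ref{e_stieltjes}), the integral of the right side against $\nu_b$ is $1-(1-\gamma)\alpha_{1-b}\,w$. Therefore
\begin{align*}
\int\phi_0\,d\nu_b=1,\qquad \int\phi_1\,d\nu_b=\tau\,\frac{b-p}{\omega},\qquad \int\phi_l\,d\nu_b=0,\quad l\geq2.
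\end{align*}
For $\chi_i=b$, these are exactly the terms in step~2 that contain no $W_a$. Hence
\begin{align}\label{e_phierr}
\left|\int\phi_l\,d\mu_i^b-\int\phi_l\,d\nu_b\right|\leq\frac{C}{\sqrt\gamma}\sum_{a=0}^l\left|W_a^{i,b}(i,i)\right|.
\end{align}

\item Compare $\mu_i^b$ with $\nu_b$.
Let $\ell\equiv\lceil(\ln\ln n)^2\rceil$, and let $\cG_i$ be the event that
\begin{align}\label{e_good}
\left|\int y^l\,d\mu_i^b-\int y^l\,d\nu_b\right|\leq n^{-1/4},\qquad 0\leq l\leq2\ell,\quad b=0,1.
\end{align}
By the recurrence, $y^l$ is a combination of $\phi_0,\ldots,\phi_l$ whose coefficients have total magnitude at most $C^l$. Apply (\ref{e_phierr}), and (\ref{e_entries}) with $q=\ln^3n$. Since $\gamma m=n$ and $q/(2\ell+1)\geq\ln^2n$, the left side of (\ref{e_good}) has $L^{\ln^2n}$ norm at most
\begin{align*}
\left(Ce^{\sqrt{\ln n}}\ln^9n\right)^{2\ell+1}n^{-1/2}\leq n^{-1/3}.
\end{align*}
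Markov's inequality gives, for each $i$,
\begin{align}\label{e_bad}
\Prob(\cG_i^c)\leq\exp(-\ln^2n).
\end{align}

The event $\cG_i$ has two consequences. The first is
\begin{align}\label{e_tail}
\mu_i^b\left((2+\epsilon,\infty)\right)\leq1/\ln^2n.
\end{align}
To see this, let $T$ be the Chebyshev polynomial of degree $\ell$ for the interval $[-C,2]$ from step~3. The coefficients of $T^2$ have total magnitude $e^{O(\ell)}$, so $\int T^2d\mu_i^b\leq2$. On $(2+\epsilon,\infty)$ we have $T^2\geq\frac14\exp(\ell\sqrt\epsilon/C)\geq2\ln^2n$.

Second, there are numbers $\eta_n\to0$, depending only on $\epsilon$ and $\theta$, such that
\begin{align}\label{e_weak}
\left|\int g\,d\mu_i^b-\int g\,d\nu_b\right|\leq\eta_n
\end{align}
whenever $|g|$ and the Lipschitz constant of $g$ are at most $\epsilon^{-2}$. If not, take a sequence of counterexamples with $n\to\infty$ along which $\alpha_b$ converges. By (\ref{e_good}), all moments of both measures converge to those of one compactly supported probability measure. Both measures then converge to it weakly, and hence in the bounded Lipschitz metric, which is a contradiction.

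\item Derive two exact trace identities.
Let $f[x,y]\equiv(f(x)-f(y))/(x-y)$. If $E_x^1$ and $E_y^0$ are spectral projectors of $Y^{i,1}$ and $Y^{i,0}$, then $Y^{i,1}-Y^{i,0}=u_iu_i^T/r$ implies
\begin{align*}
(x-y)\,u_i^TE_x^1E_y^0u_i=\frac1r\,(u_i^TE_x^1u_i)\,(u_i^TE_y^0u_i).
\end{align*}
So $\mu_i^1$ and $\mu_i^0$ have no common atom, and
\begin{align*}
u_i^T\left(f(Y^{i,1})-f(Y^{i,0})\right)u_i=\frac{\gamma^2}{r}\iint f[x,y]\,d\mu_i^1(x)\,d\mu_i^0(y).
\end{align*}
Multiply $Y+\alpha I=r^{-1}\sum_i(\chi_i-p)u_iu_i^T$ by $f(Y)$, take traces, and average the $i$th summand over $\chi_i$. Since $\omega^2\gamma^2/r^2=\gamma/(1-\gamma)$, this gives
\begin{align}\label{e_stein}
\E\tr\left[(Y+\alpha I)f(Y)\right]=\frac{\gamma}{1-\gamma}\sum_{i=1}^m\E\iint f[x,y]\,d\mu_i^1(x)\,d\mu_i^0(y).
\end{align}
Now do the same with the two identities
\begin{align*}
\sum_i\chi_iu_iu_i^T&=M=p(1-\gamma)\,v_0(Y),\\
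\sum_i(1-\chi_i)u_iu_i^T&=I-M=(1-p)(1-\gamma)\,v_1(Y).
\end{align*}
For every bounded measurable $g$ we obtain
\begin{align}\label{e_sum}
\frac{\gamma}{1-\gamma}\sum_{i=1}^m\E\int g\,d\mu_i^{1-b}=\E\tr\left[v_b(Y)g(Y)\right],\qquad b=0,1.
\end{align}

\item Exclude eigenvalues above $2+3\epsilon$.
Put $t\equiv(d+2)\ln n/\epsilon$ and
\begin{align*}
f(x)\equiv\min\left\{1,e^{t(x-2-3\epsilon)}\right\},\qquad h(x)\equiv f(x)\,\mathbf 1_{\{x>2+2\epsilon\}}.
\end{align*}
Products with $h$ are understood to vanish where $h$ does. For $x>y$ we have $0\leq f[x,y]\leq f(x)\min\{t,1/(x-y)\}$. For $x\leq2+2\epsilon$ we have $f(x)\leq n^{-d-2}$. Thus, for all $x\neq y$,
\begin{align}\label{e_split}
f[x,y]\leq t\,n^{-d-2}+h(x)\psi(x,y)+h(y)\psi(y,x),
\end{align}
where
\begin{align*}
\psi(x,y)\equiv\frac{1}{x-\min\{y,2+\epsilon\}}+t\,\mathbf 1_{\{y>2+\epsilon\}},\qquad x>2+2\epsilon.
\end{align*}
Apply (\ref{e_weak}) to the first summand of $\psi$ and (\ref{e_tail}) to the second. On $\cG_i$, for all $x>2+2\epsilon$,
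\begin{align}\label{e_psi}
\int\psi(x,y)\,d\mu_i^b(y)\leq s_b(x)+\eta,\qquad \eta\equiv\eta_n+t/\ln^2n\longrightarrow0.
\end{align}

The total mass $\|u_i\|_2^2/\gamma$ of $\mu_i^b$ has $L^4$ norm at most~2. Moreover $f[x,y]\leq t$ and $m\gamma/(1-\gamma)\leq Cn$. By (\ref{e_bad}) and the Cauchy--Schwarz inequality, the events $\cG_i^c$ contribute at most $Ctn\exp(-\frac12\ln^2n)$ to the right side of (\ref{e_stein}). The first term of (\ref{e_split}) contributes at most $Ctn^{-d-1}$. On the left side of (\ref{e_stein}), replacing $f$ by $h$ changes the trace by at most $Cn^{-d-1}$.

For the remaining terms use (\ref{e_psi}) on $\cG_i$. Since $(s_b+\eta)h\geq0$, we may then drop the restriction to $\cG_i$ and apply (\ref{e_sum}). The result is
\begin{align*}
\E\tr\left[(Y+\alpha I)h(Y)\right]\leq\sum_{b=0}^1\E\tr\left[v_b(Y)\left(s_b(Y)+\eta I\right)h(Y)\right]+Ctn^{-d-1}.
\end{align*}
For $x=w+1/w$ we have $v_b(x)=(1-\alpha_bw)(1-\alpha_b/w)$. So (\ref{e_stieltjes}) gives $v_b(x)s_b(x)=w-\alpha_b$, and
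\begin{align*}
x+\alpha-v_0(x)s_0(x)-v_1(x)s_1(x)=x-2w=\sqrt{x^2-4}.
\end{align*}
For $x>2+2\epsilon$ this is at least $x\sqrt{\epsilon/2}$, while $\eta(v_0(x)+v_1(x))\leq C\eta x$. For large $n$ the difference exceeds $\sqrt\epsilon$. Since $h=1$ on $[2+3\epsilon,\infty)$,
\begin{align*}
\Prob\left(\lambda_1(Y)\geq2+3\epsilon\right)\leq\E\tr h(Y)\leq\frac{Ct}{\sqrt\epsilon}\,n^{-d-1}\leq\tfrac12n^{-d}.
\end{align*}

\item Find an eigenvalue above $2-\epsilon$.
Let $g(y)\equiv\min\{1,\max\{y-2+\epsilon,0\}\}$. By (\ref{e_density}), $\int g\,d\nu_b$ is at least a positive number that depends only on $\epsilon$ and $\theta$. On $\cG_1$, inequality (\ref{e_weak}) shows that both $\mu_1^0$ and $\mu_1^1$ have mass above $2-\epsilon$. Since $Y$ equals $Y^{1,0}$ or $Y^{1,1}$, we get $\lambda_1(Y)>2-\epsilon$. With (\ref{e_bad}) and step~6, this proves Theorem~\ref{t_bern}.
\end{enumerate}

\section{Sampling a fixed number of rows}\label{s_fixed}
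We state the result for both extreme singular values in Section~\ref{s_both}, and derive it from Theorem~\ref{t_bern} in Section~\ref{s_proof2}.

\subsection{The extreme singular values}\label{s_both}
From now on, $S\in\R^{c\times m}$ consists of $c$ distinct rows of $I_m$, chosen uniformly and independently of everything else.

\begin{theorem}\label{t_fixed}
For all $0<\epsilon<1$ and $d>0$ there is an $n_0$ with the following property. If $n_0\leq n\leq c<m$, and $U\in\R^{m\times n}$ is $K$-balanced with $K\leq\exp(\sqrt{\ln n})$, then with probability at least $1-n^{-d}$
\begin{align}\label{e_edges}
\left|\sigma_1(SU)^2-\Lambda_+(c/m)\right|\leq\epsilon\frac{\sqrt{cn}}{m},\qquad
\left|\sigma_n(SU)^2-\Lambda_-(c/m)\right|\leq\epsilon\frac{\sqrt{cn}}{m}.
\end{align}
\end{theorem}

\begin{proof}
The proof occupies Section~\ref{s_proof2}.
\end{proof}

We note three features of Theorem~\ref{t_fixed}.
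\begin{enumerate}
\item The threshold $n_0$ depends on neither $m$ nor $c$.
\item By (\ref{e_mp}), all squared singular values of $\sqrt{m/c}\,SU$ lie between
\begin{align}\label{e_gauss}
\left(1-\sqrt{n/c}\right)^2-\epsilon\sqrt{n/c}\qquad\text{and}\qquad\left(1+\sqrt{n/c}\right)^2+\epsilon\sqrt{n/c}.
\end{align}
The error term is a small fraction of the distortion even when $c/n$ is large.
\item Optimal coherence would not suffice. Many stacked copies of $I_n$, suitably scaled, have equal row norms but require about $n\ln n$ samples for full rank.
\end{enumerate}

\subsection{Proof of Theorem~\ref{t_fixed}}\label{s_proof2}
Give the rows independent keys, uniform on $[0,1]$. Let $M(p')$ be the Gram matrix of the rows with key at most $p'$, and $M_c$ that of the $c$ rows with the smallest keys. Both increase in the semidefinite order, and $M_c$ is distributed as $(SU)^T(SU)$. Put $p\equiv c/m$ and $e(p)\equiv\gamma+\sqrt{p(1-p)\gamma}$.

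We first show, for every $1\leq c\leq m$, that
\begin{align}\label{e_top}
|\lambda_1(M_c)-\Lambda_+(p)|\leq C\epsilon\,e(p)
\end{align}
except with probability $Cn^{-d}$, where $C$ is an absolute constant. Set $\theta\equiv\epsilon^2/3$.

\begin{enumerate}
\item Bound the variation of $\Lambda_+$.
If $|p'-p''|\leq z$, then $\sqrt{p'(1-p')}$ and $\sqrt{p''(1-p'')}$ differ by at most $\sqrt z$. Hence
\begin{align}\label{e_cont}
|\Lambda_+(p')-\Lambda_+(p'')|\leq z+2\sqrt{\gamma z},\qquad |e(p')-e(p'')|\leq\sqrt{\gamma z}.
\end{align}

\item Prove (\ref{e_top}) for $\theta\gamma\leq1-\gamma$ and $c\geq2\theta n$.
For each $p'\in[\theta\gamma,1]$, with probability at least $1-n^{-d}$,
\begin{align}\label{e_allp}
|\lambda_1(M(p'))-\Lambda_+(p')|\leq3\epsilon\,e(p').
\end{align}
For $p'\leq1-\gamma$ this is Theorem~\ref{t_bern}. For $p'>1-\gamma$ we have $\Lambda_+(p')=1$, and it follows from $1\geq\lambda_1(M(p'))\geq\lambda_1(M(1-\gamma))\geq1-3\epsilon\gamma$.

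Let $z\equiv(\sqrt{mp(1-p)}+\ln n)\ln n/m$. Then $z\leq e(p)\ln^2n/\sqrt n$, and so $p-z\geq p/2\geq\theta\gamma$ for large~$n$. Bernstein's inequality for the number of keys in an interval shows that
\begin{align*}
M(p-z)\preceq M_c\preceq M(\min\{p+z,1\})
\end{align*}
except with probability $2\exp(-\frac15\ln^2n)$. Now (\ref{e_allp}), (\ref{e_cont}) and $\gamma\leq e(p)$ give (\ref{e_top}).

\item Prove (\ref{e_top}) in the remaining cases.
If $\theta\gamma>1-\gamma$, then $\lambda_1(M_c)$ and $\Lambda_+(p)$ are at most $1<(1+\theta)\gamma$. Otherwise $c<2\theta n$. Then step~2 for the sample size $\lceil2\theta n\rceil\leq\epsilon^2n$, together with (\ref{e_cont}) and monotonicity, bounds both quantities by $(1+C\epsilon)\gamma$.

In either case $\Lambda_+(p)\geq\gamma$, and $\lambda_1(M_c)\geq\|u_i\|_2^2$ for the row $i$ with the smallest key. Definition~\ref{d_bal} with $q=\ln n$ gives $\|u_i\|_2^2\geq(1-\epsilon)\gamma$ except with probability~$n^{-d}$.

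\item Pass to the smallest eigenvalue.
The matrix $I-M_c$ is distributed as $M_{m-c}$, and $m-c\geq1$. Apply (\ref{e_top}) to it, and use $\Lambda_-(p)=1-\Lambda_+(1-p)$ and $e(1-p)=e(p)$. This gives $|\lambda_n(M_c)-\Lambda_-(p)|\leq C\epsilon\,e(p)$.

For $c\geq n$ we have $e(p)\leq2\sqrt{cn}/m$. Decreasing $\epsilon$ and increasing $d$ yields (\ref{e_edges}).
\end{enumerate}

\section{Shuffled randomized preconditioned Cholesky-QR}\label{s_shuffle}
We describe the algorithm in Section~\ref{s_alg}, determine the condition number of the preconditioned matrix in Section~\ref{s_cond}, and compare with other sketches in Section~\ref{s_opt}.

\subsection{The algorithm in exact arithmetic}\label{s_alg}
Let $F\in\R^{m\times m}$ be orthogonal with
\begin{align}\label{e_flat}
F_{ij}^2\leq L/m,\qquad 1\leq i,j\leq m.
\end{align}
We can take $L=1$ for a Hadamard transform, and $L=2$ for the cosine (DCT-II) and Hartley transforms. Let $D$ and $D'$ be diagonal matrices of independent uniform signs, and $\Pi$ a uniform permutation matrix, all independent. Algorithm~\ref{alg_1} differs from the algorithm in \cite{GI} in two respects: it contains $\Pi$, and $S$ repeats no rows.

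\begin{algorithm}
\caption{Shuffled randomized preconditioned Cholesky-QR}\label{alg_1}
\begin{algorithmic}[1]
\REQUIRE $A\in\R^{m\times n}$ of rank $n$, sampling amount $c$
\ENSURE Factors $Q$ and $R$ with $A=QR$
\STATE Compute $A_s=S\cF A$ with $\cF=FD\Pi$ \quad\COMMENT{Shuffle, transform, sample}
\STATE Factor $A_s=Q_sR_s$, and solve $A_1=AR_s^{-1}$
\STATE Factor $A_1^TA_1=R_2^TR_2$, and solve $Q=A_1R_2^{-1}$
\STATE Multiply $R=R_2R_s$
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{r_fail}
The unmodified sketch fails for $c=O(n)$, by a cosine version of the coupon collector example in \cite{Tropp}. Let $m=an$ with $a$ odd, and number rows and columns from~0. Let $A$ consist of the columns $j$ of $I_m$ with $2j+1=a(2l+1)$, $0\leq l<n$.

For the cosine transform, row $k$ of $FA$ is a multiple of $\left(\cos\frac{\pi k(2l+1)}{2n}\right)_l$, and $D$ only changes column signs. Up to scaling, this row depends only on $\pm k$ modulo $2n$. The nonzero rows thus form $n$ classes of at most $a$ parallel rows. Full rank requires a sample from every class. For $O(n)$ independent uniform samples, the probability of this tends to zero.
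\end{remark}

Random signs control the contribution of the off-diagonal part of $QQ^T$ but leave its diagonal unchanged. The shuffle takes care of the diagonal.

\begin{lemma}\label{l_bal}
Let $Q\in\R^{m\times n}$ be fixed with $Q^TQ=I_n$. Then $\cF Q$ is $4L^2$-balanced in each of the following cases:
\begin{enumerate}
\item[(a)] $\cF=FD\Pi$, where $F$ is any orthogonal matrix that satisfies (\ref{e_flat});
\item[(b)] $\cF=FDFD'$, where $F$ is a Hadamard, cosine or Hartley transform.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G$ be an orthogonal projector of rank $n$, fix $i,j$, and put $g_k\equiv F_{ik}F_{jk}$. Then
\begin{align}\label{e_chaos}
(FDGDF^T)_{ij}=\sum_kg_kG_{kk}+\sum_{k\neq l}F_{ik}F_{jl}G_{kl}\,D_{kk}D_{ll}.
\end{align}
Since $\|G\|_F^2=n$, the second sum has $L^2$ norm at most $L\sqrt{2n}/m$. It is a polynomial of degree two in independent signs, so its $L^q$ norm is at most $q-1$ times its $L^2$ norm \cite[Theorem 9.21]{OD}. It remains to compare the first sum with $\gamma\sum_kg_k=\gamma(I_m)_{ij}$. Let $z\in\R^m$ be the diagonal of $QQ^T$, so that $0\leq z_a\leq1$ and $\|z\|_2^2\leq\sum_az_a=n$.

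(a) Here $G=\Pi QQ^T\Pi^T$. The first sum is $\sum_az_ag_{\pi(a)}$ for a uniform permutation~$\pi$, and its mean is $\gamma\sum_kg_k$. Number the $z_a$ in decreasing order, and reveal $\pi(1),\ldots,\pi(m-1)$ in turn. The martingale differences are
\begin{align*}
\left(g_{\pi(a)}-\bar g_a\right)\Big(z_a-\frac{1}{m-a}\sum_{a'>a}z_{a'}\Big),
\end{align*}
where $\bar g_a$ is the average of the values not revealed before step~$a$. The second factor lies in $[0,z_a]$, so the difference is at most $2Lz_a/m$ in magnitude. By Burkholder's inequality \cite{Burkholder}, the $L^q$ norm of a martingale is at most $q-1$ times that of its square function. The centered first sum therefore has $L^q$ norm at most $2qL\sqrt n/m$. Hence $K=(2+\sqrt2)L$ suffices.

(b) Here $G=FD'QQ^TD'F^T$. Define $H_{ka}\equiv F_{ka}^2-1/m$. Applying (\ref{e_chaos}) to $QQ^T$ gives
\begin{align*}
G_{kk}=\gamma+(Hz)_k+\zeta_k,\qquad \|\zeta_k\|_{L^q}\leq qL\sqrt{2n}/m.
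\end{align*}
We claim that $\|H\|_2\leq L/\sqrt m$. For a Hadamard transform, $H=0$. For the cosine transform, row 0 of $H$ vanishes, and the other rows are the real parts of $e^{\mathrm i\pi k(2a+1)/m}/m$, a matrix of norm $1/\sqrt m$. For the Hartley transform, $H$ is the imaginary part of $e^{4\pi\mathrm ika/m}/m$, a matrix of norm at most $\sqrt{2/m}$.

Since $\|g\|_1\leq1$ and $\|g\|_2\leq\sqrt{L/m}$, we conclude
\begin{align*}
\Big\|\sum_kg_k(G_{kk}-\gamma)\Big\|_{L^q}\leq\left(L^{3/2}+\sqrt2\,qL\right)\frac{\sqrt n}{m}.
\end{align*}
Hence $K=2\sqrt2L+\frac12L^{3/2}\leq4L^2$ suffices.
\end{proof}

\subsection{Condition number of the preconditioned matrix}\label{s_cond}
We can now state the main result.

\begin{theorem}\label{t_main}
For all $L\geq1$, $0<\epsilon<1$ and $d>0$ there is an $n_0$ with the following property. Let $n_0\leq n\leq c<m$, let $A\in\R^{m\times n}$ be any fixed matrix of rank $n$ with thin QR factorization $A=QR$, and let $\cF$ be as in Lemma~\ref{l_bal}. Then with probability at least $1-n^{-d}$
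\begin{align*}
\left|\sigma_1(S\cF Q)^2-\Lambda_+(c/m)\right|\leq\epsilon\frac{\sqrt{cn}}{m},\qquad
\left|\sigma_n(S\cF Q)^2-\Lambda_-(c/m)\right|\leq\epsilon\frac{\sqrt{cn}}{m}.
\end{align*}
\end{theorem}

\begin{proof}
For large $n$ we have $4L^2\leq\exp(\sqrt{\ln n})$. By Lemma~\ref{l_bal}, Theorem~\ref{t_fixed} applies to $U=\cF Q$.
\end{proof}

\begin{corollary}[Condition number]\label{c_kappa}
In Theorem~\ref{t_main} assume also $c\geq\beta n$ with $\beta>1$, and let $n_0$ depend on $\beta$ as well. Then with probability at least $1-n^{-d}$ the preconditioner $R_s$ is nonsingular, and
\begin{align*}
|\kappa(A_1)-\kappa_*|\leq\epsilon,\qquad\text{where}\qquad
\kappa_*\equiv\sqrt{\frac{\Lambda_+(c/m)}{\Lambda_-(c/m)}}\leq\frac{\sqrt c+\sqrt n}{\sqrt c-\sqrt n}.
\end{align*}
If $c+n\leq m$, then $\kappa_*=(1+\rho)/(1-\rho)$ with $\rho^2=n(m-c)/(c(m-n))$.
\end{corollary}

\begin{proof}
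By (\ref{e_mp}), the numbers $(m/c)\Lambda_\pm(c/m)$ lie in $[(1-\beta^{-1/2})^2,4]$. Theorem~\ref{t_main} with a smaller $\epsilon$ therefore shows that $S\cF Q$ has full rank and $|\kappa(S\cF Q)-\kappa_*|\leq\epsilon$. From $S\cF Q=Q_s(R_sR^{-1})$ and $A_1=Q(R_sR^{-1})^{-1}$ follows $\kappa(A_1)=\kappa(S\cF Q)$, as in \cite[Lemma 4.1]{GI} and \cite{RT}. The last formula follows from the definition of $\lambda_\pm$.
\end{proof}

Corollary~\ref{c_kappa} has the following consequences.
\begin{enumerate}
\item For $c\geq3n$ we have $\kappa_*^2\leq(2+\sqrt3)^2<14$. For large $n$, the perturbation bound \cite[Theorem 3.2]{GI} then gives, with probability at least $1-n^{-d}$,
\begin{align*}
\|I-\widehat Q^T\widehat Q\|_2\leq\frac{14\gamma_1}{1-14\gamma_2}\qquad\text{provided that}\qquad 14\gamma_2<1.
\end{align*}
Here $\widehat Q$ is the perturbed orthonormal factor, and $\gamma_1,\gamma_2$ are the perturbation levels defined there. They still depend on $\kappa(R_s)$.
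\item For $m=6n$ and $c=3n$, the proportions of one experiment in \cite{GI}, the limit is $\kappa_*=(3+\sqrt5)/2\approx2.62$.
\item If rows are drawn with replacement, then the distinct indices form a uniform subset, given their number $c'$. So the results apply with $c'$ in place of $c$ once repetitions are deleted. Keeping the repetitions increases $\kappa(A_1)$ by at most the square root of the largest multiplicity.
\end{enumerate}

If the constant is left unspecified, then no lower bound on $n$ is needed.

\begin{corollary}[Subspace embedding]\label{c_ose}
For all $L\geq1$ and $0<\delta<1$ there is a constant $C$ with the following property. Let $Q$ and $\cF$ be as in Lemma~\ref{l_bal}, $0<\epsilon<1$, and $Cn/\epsilon^2\leq c\leq m$. Then with probability at least $1-\delta$
\begin{align*}
\left\|\frac mc(S\cF Q)^T(S\cF Q)-I_n\right\|_2\leq\epsilon.
\end{align*}
\end{corollary}

\begin{proof}
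The case $c=m$ is trivial. If $n$ exceeds a threshold $n_1(L,\delta)$, then (\ref{e_gauss}) bounds the norm by $4\sqrt{n/c}$ with probability at least $1-\delta$.

Let $n\leq n_1$, $U=\cF Q$ and $K=4L^2$. The variance of a sample mean without replacement is at most that with replacement. Hence
\begin{align*}
\E\left\|\frac mc(SU)^T(SU)-I_n\right\|_F^2\leq\frac mc\sum_{i=1}^m\E\|u_i\|_2^4\leq\frac{(n+2K\sqrt n)^2}{c}\leq(\sqrt{n_1}+2K)^2\,\frac nc,
\end{align*}
and Markov's inequality completes the proof.
\end{proof}

For two rounds of Hadamard transforms, the order $n/\epsilon^2$ is due to Yang \cite{Yang}.

\subsection{Comparison with other sketches}\label{s_opt}
A standard symmetrization argument shows that replacing $S\cF$ in Algorithm~\ref{alg_1} by another input-independent sketch, however expensive, cannot improve on $\kappa_*$.

\begin{proposition}\label{p_opt}
Fix $1<\beta\leq\beta'$ and $\epsilon>0$. Let $n$ be sufficiently large, $\beta n\leq c\leq\beta'n$ and $c<m$. For every random matrix $\Omega\in\R^{c\times m}$ there is a fixed $Q\in\R^{m\times n}$ with $Q^TQ=I_n$ such that $\Prob\left(\kappa(\Omega Q)\leq\kappa_*-\epsilon\right)\leq\epsilon$.
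\end{proposition}

\begin{proof}
We set $\kappa=\infty$ for rank deficient matrices. By Fubini's theorem, it suffices to treat a fixed $\Omega\neq0$ and a Haar distributed $Q$. Let $Z$ consist of the first $c$ rows of $\sqrt{m/c}\,Q$. By the singular value decomposition of $\Omega$, the number $\kappa(\Omega Q)$ is distributed as $\kappa(\Sigma Z)$ for a diagonal $\Sigma$ with $\tr\Sigma^2=c$.

Since $Q$ is distributed as $FD\Pi Q$, it is 16-balanced by Lemma~\ref{l_bal}. So with probability $1-o(1)$, all rows of $Z$ have squared norm $(1+o(1))n/c$. In that case
\begin{align*}
\sigma_n(\Sigma Z)^2\leq\|\Sigma Z\|_F^2/n\leq1+o(1),\qquad \sigma_1(\Sigma Z)^2\geq(1-o(1))\|\Sigma\|_2^2/\beta'.
\end{align*}
This proves the claim if $\|\Sigma\|_2^2\geq2\beta'\kappa_*^2$.

Otherwise $\sigma_1(\Sigma Z)$ and $\sigma_n(\Sigma Z)$ are $O(\sqrt{m/c})$-Lipschitz functions of $Q$ in the Frobenius norm. A 1-Lipschitz function on the special orthogonal group of order $m$ has variance $O(1/m)$ \cite[Chapter 5]{Meckes}. So both singular values have variance $O(1/c)$.

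As functions of the diagonal of $\Sigma^2$, the mean $\E\,\sigma_1(\Sigma Z)^2$ is convex, the mean $\E\,\sigma_n(\Sigma Z)^2$ is concave, and both are invariant under permutations. Therefore
\begin{align*}
\E\,\sigma_1(\Sigma Z)^2\geq\E\,\sigma_1(Z)^2,\qquad \E\,\sigma_n(\Sigma Z)^2\leq\E\,\sigma_n(Z)^2.
\end{align*}
By Theorem~\ref{t_fixed} and the variance bound for $\Sigma=I$, the right sides equal $(m/c)\Lambda_\pm(c/m)+o(1)$. Chebyshev's inequality now gives $\kappa(\Sigma Z)\geq\kappa_*-o(1)$ with probability $1-o(1)$, uniformly in~$\Sigma$.
\end{proof}

\end{document}
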